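# An energy proof of the Laplacian-based $\mathcal H_2$-norm bounds for stable linearized power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the bounds of Han and Hill on the $\mathcal H_2$-norm synchronization metric. The setting is theirs: a lossless structure-preserving grid with positive damping and positive generator inertia, whose linearization is asymptotically stable. Each row of the impulse response is identified with a free motion of the grid, and both bounds follow by differentiating the energy of that motion. No Gramian, Lyapunov equation or matrix inequality is used. For positive output weights, either bound is shown to be attained exactly when the ratio of disturbance strength to damping is uniform. A three-bus example illustrates the argument.

## 1. Introduction

As inverters replace synchronous machines, the inertia and damping of power grids become lower and less evenly spread. Estimates of synchronization performance are therefore most useful when they allow arbitrary bus parameters. Theorem 1 of Han and Hill (2020) is such an estimate. For a stable linearized grid, it places the squared $\mathcal H_2$ norm between two multiples of an explicit expression in the network Laplacians and the inertias.

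Two routes to bounds of this kind are available. The first is due to Poolla et al. (2017) for network-reduced models, and Han and Hill (2020) sharpened it and extended it to frequency-dependent loads. It partitions the observability Gramian and combines trace identities taken from the blocks of the Lyapunov equation. The second determines the stationary covariance for a uniform disturbance-damping ratio, and compares the general case with it in the semidefinite order. Such covariance bounds were obtained by Wang et al. (2023) for grids with inertia at every bus, and are also known for thermally driven harmonic networks (Jakšić et al., 2017). Both routes pass through an auxiliary matrix and its Lyapunov equation.

In the theory of thermal noise, fluctuations are instead computed from dissipation (Callen and Welton, 1951). Levin (1998) finds the noise in one readout by exciting the system at that readout and evaluating the dissipated power; see Bonhomme and Evans (2026) for a source-by-source version. We borrow this idea and apply it in the time domain, with the quadratic part of the energy function of Bergen and Hill (1981). The paper makes two contributions:

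- The theorem of Han and Hill is proved, with no added hypothesis, from the definition of the $\mathcal H_2$ norm and one scalar energy balance.
- The same balance shows that, for positive output weights, a uniform disturbance-damping ratio is necessary as well as sufficient for either bound to be attained.

## 2. Dynamic Models

We use the model of Han and Hill (2020). The grid is lossless, with graph $\mathcal G(\mathcal V,\mathcal E)$ and constant voltage magnitudes $V_i$. One generator bus serves as the reference, and its angle is held fixed. The other buses form the set $\underline{\mathcal V}=\underline{\mathcal V}_{\rm SF}\cup\mathcal V_{\rm L}$. The generator and grid-forming inverter buses $\underline{\mathcal V}_{\rm SF}$ are listed before the load buses $\mathcal V_{\rm L}$. Their dynamics are

$$
m_i\ddot\theta_i+d_i\dot\theta_i=p_{{\rm in},i}-\sum_{j\in\mathcal V}V_iV_jb_{ij}\sin(\theta_i-\theta_j),\qquad i\in\underline{\mathcal V},
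\tag{1}
$$

where $m_i$ is the inertia, $d_i$ the damping and $b_{ij}$ the branch susceptance. Throughout, $m_i=0$ for $i\in\mathcal V_{\rm L}$. The injection $p_{{\rm in},i}$ is disturbed by $\Lambda_i^{1/2}\Delta u_i$, with strength $\Lambda_i\ge0$.

Let $E$ be the incidence matrix of $\mathcal G$ without the row of the reference bus. At an equilibrium $\theta^0$, put

$$
W_{\rm p}=\operatorname{diag}\big(V_iV_jb_{ij}\cos(\theta_i^0-\theta_j^0)\big)_{(i,j)\in\mathcal E},\qquad L=EW_{\rm p}E^T .
$$

The reduced Laplacian $L$ is symmetric. Let $M=\operatorname{diag}(m_i)_{i\in\underline{\mathcal V}_{\rm SF}}$. Split the damping matrix, the strength matrix and the identity according to bus type:

$$
\operatorname{diag}(d_i)=\operatorname{diag}(D_{\rm SF},D_{\rm L}),\qquad
\Lambda=\operatorname{diag}(\Lambda_i)=\operatorname{diag}(\Lambda_{\rm SF},\Lambda_{\rm L}),\qquad
I=[\,T_{\rm SF}\;\;T_{\rm L}\,].
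$$

The state $\Delta x$ consists of the angle deviations on $\underline{\mathcal V}$ followed by the frequency deviations on $\underline{\mathcal V}_{\rm SF}$. Linearizing (1) gives $\Delta\dot x=A\Delta x+B\Delta u$ with

$$
A=\begin{bmatrix}-T_{\rm L}D_{\rm L}^{-1}T_{\rm L}^TL & T_{\rm SF}\\ -M^{-1}T_{\rm SF}^TL & -M^{-1}D_{\rm SF}\end{bmatrix},
\qquad
B=\begin{bmatrix}O & T_{\rm L}D_{\rm L}^{-1}\Lambda_{\rm L}^{1/2}\\ M^{-1}\Lambda_{\rm SF}^{1/2} & O\end{bmatrix}.
\tag{2}
$$

## 3. Synchronization performance metrics

Branch angle differences and generator frequencies are weighted by positive diagonal matrices $W_1$ and $W_2$. The output is $\Delta y=C\Delta x$, where

$$
C=\begin{bmatrix}W_1^{1/2}E^T & O\\ O & W_2^{1/2}\end{bmatrix},
\qquad C^TC=\operatorname{diag}(L_1,W_2),\qquad L_1=EW_1E^T.
\tag{3}
$$

Han and Hill write $\underline L(\mathcal G,W_{\rm p})$, $\underline L(\mathcal G,W_1)$ and $\underline M_{\rm SF}$ for $L$, $L_1$ and $M$.

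As in their Section 3, $A$ is assumed to be Hurwitz. The metric is the squared $\mathcal H_2$ norm of $G(s)=C(sI-A)^{-1}B$, that is, the integral of the squared entries of the impulse response. Grouping the entries by rows,

$$
\|G\|_{\mathcal H_2}^2=\sum_{\text{rows }c\text{ of }C}\ \int_0^\infty\|c\,e^{At}B\|^2\,dt ,
\tag{4}
$$

where $\|\cdot\|$ is the Euclidean norm.

## 4. Impact of network structure on $\|G\|_{\mathcal H_2}$

### 4.1 Bounds of the metric

**Theorem 1.** (Laplacian-based bounds; Han and Hill, 2020) *Let $(A,B,C)$ be given by (2) and (3), with $D_{\rm L}$, $D_{\rm SF}$ and $M$ positive definite and $A$ Hurwitz. Then $L$ is nonsingular and*

$$
\frac{\underline\lambda_{\rm d}}2\Big[\operatorname{Tr}(\Pi)+\operatorname{Tr}(M^{-1}W_2)\Big]
\le\|G\|_{\mathcal H_2}^2\le
\frac{\overline\lambda_{\rm d}}2\Big[\operatorname{Tr}(\Pi)+\operatorname{Tr}(M^{-1}W_2)\Big],
\tag{5}
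$$

*where $\Pi=L_1L^{-1}$, $\underline\lambda_{\rm d}=\min_{i\in\underline{\mathcal V}}\Lambda_i/d_i$ and $\overline\lambda_{\rm d}=\max_{i\in\underline{\mathcal V}}\Lambda_i/d_i$.*

**Proof.** If $Lv=0$, then $A\operatorname{col}(v,0)=0$ and so $v=0$. Hence $L$ is nonsingular.

Fix a row $c$ of $C$ and write $c\,e^{At}=(p^T,q^T)$, partitioned like the state. Set $\nu_i=q_i/m_i$ on $\underline{\mathcal V}_{\rm SF}$ and $\nu_i=p_i/d_i$ on $\mathcal V_{\rm L}$. Multiplying $(p^T,q^T)$ by $B$ and by $A$ gives

$$
c\,e^{At}B=\nu^T\Lambda^{1/2},\qquad \dot p=-L\nu,\qquad m_i\dot\nu_i=p_i-d_i\nu_i\quad(i\in\underline{\mathcal V}).
\tag{6}
$$

At a load bus, the last equation is just the definition of $\nu_i$. By (6), the energy $H=\frac12\big(p^TL^{-1}p+\sum_im_i\nu_i^2\big)$ satisfies

$$
\dot H=-p^T\nu+\sum_i\nu_i(p_i-d_i\nu_i)=-\sum_id_i\nu_i^2 .
\tag{7}
$$

Since $A$ is Hurwitz, $H(t)\to0$. Therefore

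$$
H(0)=\sum_id_i\int_0^\infty\nu_i^2\,dt,
\qquad\text{while}\qquad
\int_0^\infty\|c\,e^{At}B\|^2dt=\sum_i\Lambda_i\int_0^\infty\nu_i^2\,dt .
\tag{8}
$$

As $\underline\lambda_{\rm d}d_i\le\Lambda_i\le\overline\lambda_{\rm d}d_i$, the contribution of $c$ to (4) lies between $\underline\lambda_{\rm d}H(0)$ and $\overline\lambda_{\rm d}H(0)$. By (3), the numbers $2H(0)=c\operatorname{diag}(L^{-1},M^{-1})c^T$ sum over the rows to $\operatorname{Tr}(\Pi)+\operatorname{Tr}(M^{-1}W_2)$, which gives (5). ∎

**Remark 1.** The differential equations in (6) are those of the undisturbed linearized grid, with $\nu_i$ the frequency of bus $i$ and $p_i$ the power it receives from the network. This is the classical reciprocity of such networks (Willems, 1972; Pates, 2022), and it explains both terms of (5).

- For the row of generator $i$, $H(0)=W_{2,i}/(2m_i)$. This is the kinetic energy left by an impulse of size $W_{2,i}^{1/2}$.
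- For the row of branch $(i,j)$, with column $e_{ij}$ of $E$, $H(0)=\frac12W_{1,ij}\,e_{ij}^TL^{-1}e_{ij}$. This is the potential energy stored by a power transfer of size $W_{1,ij}^{1/2}$ between its ends.

In each case damping removes all of this energy, and the metric counts the part removed at bus $i$ with the factor $\Lambda_i/d_i$.

**Remark 2.** Han and Hill derive two trace identities from different blocks of the Lyapunov equation and eliminate the off-diagonal block of the Gramian between them. They then apply a trace inequality of Fang et al. (1994) to loads and generators separately. Above, one derivative treats all buses together, and the only inequality is $\underline\lambda_{\rm d}d_i\le\Lambda_i\le\overline\lambda_{\rm d}d_i$.

The covariance route is closer to ours. Identity (7) is the scalar counterpart of the known invariance of the Gibbs distribution under a uniform ratio; see Roth et al. (2019) for a structure-preserving grid model. That route also needs the covariance formula for the norm, the characterization of the covariance by a Lyapunov equation, and its monotonicity in the semidefinite order. Comparing the two sums in (8) replaces these steps, and the uniform case need not be solved first. No information is lost: (8) holds for every real row vector $c$, so it also bounds each scalar output separately.

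**Remark 3.** The proof needs no sign condition on $W_{\rm p}$. In the usual case, where $\mathcal G$ is connected and $W_{\rm p}$ has positive diagonal, $L$ is positive definite and the Hurwitz assumption holds automatically. Indeed, let $\operatorname{col}(\alpha,\omega)$ be an eigenvector of $A$ with eigenvalue $s$. Then $\omega=sT_{\rm SF}^T\alpha$, so $\alpha\neq0$, and $(m_is^2+d_is)\alpha_i+(L\alpha)_i=0$ for all $i$. Multiplying by $\bar\alpha_i$ and summing gives $a_2s^2+a_1s+a_0=0$ with $a_2\ge0$ and $a_1,a_0>0$. Hence $\operatorname{Re}s<0$.

### 4.2 Closed form of the metric

Han and Hill obtain a closed form under the following assumption, which also appears in Poolla et al. (2017).

**Assumption 1.** There is a constant $\lambda_{\rm d}$ such that $\Lambda_i=\lambda_{\rm d}d_i$ for all $i\in\underline{\mathcal V}$.

**Corollary 2.** (Equality in the bounds) *Let the hypotheses of Theorem 1 hold, with $W_1$ and $W_2$ positive as in Section 3. There are numbers $w_i>0$, independent of $\Lambda$ and summing to one, such that*

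$$
\|G\|_{\mathcal H_2}^2=\frac12\Big(\sum_{i\in\underline{\mathcal V}}w_i\frac{\Lambda_i}{d_i}\Big)\Big[\operatorname{Tr}(\Pi)+\operatorname{Tr}(M^{-1}W_2)\Big].
\tag{9}
$$

*Both inequalities in (5) are equalities under Assumption 1, and both are strict otherwise.*

**Proof.** Let $h_i$ be the sum of $d_i\int_0^\infty\nu_i^2\,dt$ over the rows of $C$. It does not depend on $\Lambda$. Summing (8) over the rows gives

$$
\sum_ih_i=\tfrac12\big[\operatorname{Tr}(\Pi)+\operatorname{Tr}(M^{-1}W_2)\big],\qquad
\|G\|_{\mathcal H_2}^2=\sum_ih_i\frac{\Lambda_i}{d_i}.
$$

For $i\in\underline{\mathcal V}_{\rm SF}$, the row measuring the frequency of bus $i$ has $\nu_i(0)\ne0$. For $i\in\mathcal V_{\rm L}$, so does the row of any branch at $i$, and such a branch exists because $L$ is nonsingular. Thus every $h_i$ is positive, and (9) holds with $w_i=h_i/\sum_jh_j$. An average with positive weights equals its smallest or largest term only when all terms agree. ∎

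**Remark 4.** A representation of the form (9) with nonnegative weights is implicit in the trace identities of Poolla et al. (2017) and Han and Hill (2020). Here $w_i$ is identified as the share of the energy dissipated at bus $i$.

## 5. Numerical Example

Let load bus 3 be joined to reference bus 1 and to generator bus 2. Take $m_2=d_2=d_3=1$, and let $W_{\rm p}$, $W_1$ and $W_2$ be identity matrices. Then

$$
L=L_1=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad \det(sI-A)=(s+1)^3 .
$$

Each of the outputs $\Delta\theta_3$, $\Delta\theta_2-\Delta\theta_3$ and $\Delta\omega_2$ has $H(0)=\frac12$. Solving (6) gives the following values.

| Output | $e^t\nu_2$ | $e^t\nu_3$ | $\int_0^\infty\nu_2^2\,dt$ | $\int_0^\infty\nu_3^2\,dt$ |
|---|---|---|---|---|
| $\Delta\theta_3$ | $t^2/2$ | $1-t+t^2/2$ | $3/16$ | $5/16$ |
| $\Delta\theta_2-\Delta\theta_3$ | $t$ | $t-1$ | $1/4$ | $1/4$ |
| $\Delta\omega_2$ | $1-t^2/2$ | $t-t^2/2$ | $7/16$ | $1/16$ |

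In every row the two integrals sum to $\frac12$, as (8) requires. The column sums give

$$
\|G\|_{\mathcal H_2}^2=\tfrac32\big(\tfrac7{12}\Lambda_2+\tfrac5{12}\Lambda_3\big).
$$

This lies between the bounds $\frac32\min(\Lambda_2,\Lambda_3)$ and $\frac32\max(\Lambda_2,\Lambda_3)$, and meets them only when $\Lambda_2=\Lambda_3$.

## 6. Conclusion

For a stable linearized lossless grid with positive damping and generator inertia, the Laplacian-based bounds reduce to a comparison of two weighted sums of the same integrals. Weighted by disturbance strength, the integrals give the metric. Weighted by damping, they give an initial energy that is known explicitly. The argument relies on the symmetry of $L$, so grids with transfer conductances are not covered.
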